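\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}

\title{A Short Proof of the Logarithmic Dishonesty Limit\\ in Minimal Peer Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Radanovic and Faltings that a minimal peer prediction mechanism with limited knowledge must accept $\Theta(\log n)$ dishonest reports from $n$ agents. We give an elementary proof that uses no bandit theorem. The lower bound compares two explicit environments and holds for every strict equilibrium. The upper bound needs only the Cauchy--Schwarz inequality and a poll. We also reprove the guarantee of their mechanism AdaPTS. The original statement leaves some quantifiers open. We read it as a worst-case bound, with announced payments and an unknown noise rate, and we show that its broadest reading is false.
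\end{abstract}

\section*{Introduction}

Reviews, grades and opinions usually cannot be checked by whoever pays for them. Peer prediction rewards such information by comparing one agent's report with another's.

For a single task there are two classical designs. A \emph{minimal} mechanism asks only for an agent's signal, and relies on knowing her beliefs \cite{MRZ}. Other mechanisms do without this knowledge but also ask for predictions \cite{Prelec}. No minimal mechanism is truthful for all beliefs \cite{RF13}, although with many tasks the missing information can be estimated \cite{Kamble,Han}.

Radanovic and Faltings \cite{RF18} asked how many agents must lie while a minimal single-task mechanism searches for a truthful payment. Their main result (Theorem~3) is that this \emph{dishonesty limit} is $\Theta(\log n)$. The upper bound comes from their mechanism AdaPTS (Theorem~2). Theirs is the only argument we know of. It derives cyclic correlation inequalities, builds a truthful payment from a minimum over signals, checks three cases,\footnote{As printed, the third case bounds the reciprocal of a minimum in the wrong direction. Lemma~\ref{informative} below shows that a truthful payment exists nonetheless.} and invokes the regret bound of UCB1 \cite{ACF}. For the lower bound it appeals to Lai and Robbins \cite{LR85}, without exhibiting instances that a mechanism could confuse.

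\textbf{Contributions.} We prove both theorems using only the inequalities of Cauchy--Schwarz, Jensen and Hoeffding. One observation about an affine function shows that the mechanism's knowledge is limited and also supplies the hard instances. One comparison of probabilities then gives the lower bound, on the two-instance pattern of Bubeck, Perchet and Rigollet \cite[Theorem~6]{BPR}. The square-root rule of Kamble et al.\ \cite{Kamble} replaces the correlation inequalities and the case analysis, and a poll replaces the bandit algorithm. Our treatment of AdaPTS uses the square-root rule too, and otherwise follows \cite{RF18,ACF}.

The statement needs care. The lower bound does not hold for \emph{every} kind of limited knowledge, nor when a term of the payment may be concealed from the agents (Proposition~\ref{constant}). We prove it in the worst case over environments, for announced payments and an unknown noise rate, keeping the minimum over all mechanisms and all strict equilibria. The hard instances are binary. If the number of signals is fixed at three or more, we prove the lower bound only under a convention on which equilibrium is played (Proposition~\ref{alphabet}). The two propositions are proved in the attachment, and the theorems do not depend on them.

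\section*{Formal Setting}

We use the model of \cite{RF18}. There are $n=kT$ agents, who arrive over $T\ge2$ periods in groups of fixed size $k\ge2$. A state $\omega$ is drawn once from a positive density $p$ on an interval. Given $\omega$, the agents' signals are independent and equal $x\in\{0,\dots,m-1\}$ with probability $q_x(\omega)>0$, where $m\ge2$. An agent with signal $x$ has a posterior $\Pr(\cdot|x)$ about another agent's signal. Different signals give different posteriors (\emph{stochastic relevance}).

Independently, with probability $\epsilon\in[0,1)$, an agent reports a uniformly random value. Otherwise she is rational. A \emph{lie} is a report of a rational agent that differs from her signal. We call $(m,p,q,\epsilon)$ an \emph{environment}, and write $U$ for the uniform distribution on signals.

A mechanism knows $m$, $k$ and $n$. Before each period it posts a payment function $\tau$, chosen from the earlier reports and possibly at random. An agent who reports $y$ receives $\tau(y,z)$, where $z$ is the report of a peer in her group.

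\textbf{Solution concept.} As in \cite{RF18}, agents evaluate $\tau$ using $\epsilon$ and the fixed posteriors $\Pr(\cdot|x)$. They infer nothing about $\omega$ from the past or from the choice of $\tau$. An \emph{equilibrium} prescribes, after every history, a strict Bayesian-Nash equilibrium of the posted function, not necessarily symmetric. Without strictness a constant payment would make the problem trivial. We call $\tau$ \emph{BNIC} if truthful reporting is a strict equilibrium of it. Agents \emph{pool on} $a$ if every rational agent reports $a$.

\section*{Our Approach}

Our upper bounds use the peer truth serum \cite{PTS} with the noise offset of \cite{RF18}:
\[
\tau_{P,e}(y,z)=\frac{\mathbf 1_{y=z}-e/m}{P(y)},
\]
where $P$ is a fully mixed distribution and $e\in[0,1]$. If a rational peer reports $y$ with probability $r$, then reporting $y$ earns
\begin{equation}\label{payoff}
\frac{(1-\epsilon)r+(\epsilon-e)/m}{P(y)}.
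\end{equation}
Let $R_g$ be the finite menu of those $\tau_{P,e}$ for which $e$ and all $P(y)$ are multiples of $1/g$. As in \cite{RF18}, the mechanism knows a granularity that is fine enough. Precisely, it knows that the environment lies in
\[
\K_g=\{\text{environments in which $\epsilon\le1-1/g$ and some $\tau\in R_g$ is BNIC}\}.
\]
This excludes nothing from the setting: every environment lies in $\K_g$ for all large $g$ (Lemma~\ref{informative}).

\subsection*{Mechanism: AdaPTS}

AdaPTS runs UCB1 on a finite menu $R$ of functions $\tau_{P,e}$. The feedback $I$ of a period is the fraction of pairs in the group whose reports differ. Each function is first posted once. After $t\ge|R|$ periods, the mechanism posts a function of largest \emph{index} $\bar I+\sqrt{2\ln t/s}$, where $s$ counts the uses of that function and $\bar I$ is its average feedback.

In \cite{RF18} the menu varies only $P$, and $e$ is an unbiased estimate of $\epsilon$ whose value the agents do not observe. They therefore act as if $e=\epsilon$, so our analysis of AdaPTS covers that version too.\footnote{The estimate costs at most $k$ further lies. Post $\tau_{U,0}$ once, let the agents pool on $0$ (Lemma~\ref{pool}), and multiply the fraction of nonzero reports by $m/(m-1)$.}

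\section*{Analysis}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. The average of $s$ independent variables with values in an interval of length $\ell$ exceeds its mean by at least $r>0$ with probability at most $\exp(-2sr^2/\ell^2)$. The same bound holds below the mean.

\subsection*{Two Environments and Limited Knowledge}

\begin{definition}
A set of environments is a \emph{limited knowledge} if, for some $m$, no payment function is BNIC in all its members with $m$ signals.
\end{definition}

Take $m=2$ and $\omega$ uniform on $[0,1]$. Let $q_1(\omega)=1/4$ in the \emph{low} states $\omega\le1/25$, and $q_1(\omega)=7/8$ elsewhere. Bayes' rule gives
\[
\Pr(1|0)=\frac34<\frac{59}{68}=\Pr(1|1).
\]
Let $A$ be this environment with $\epsilon=0$, and let $B$ be the same with $\epsilon=1/2$.

\begin{lemma}\label{pair}
If $\tau$ is BNIC in $A$, then reporting $0$ is strictly dominant in $B$. In particular, every set containing $A$ and $B$ is a limited knowledge.
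\end{lemma}
\begin{proof}
The gain from reporting $1$ rather than $0$ is affine in the probability that the peer reports $1$. It is negative at $3/4$ and positive at $59/68$, hence negative on $[0,3/4]$. In $B$ a peer reports $1$ with probability at most $3/4$, whatever her strategy.
\end{proof}

Under such a $\tau$, the reports in $B$ are independent and equal $1$ with probability $1/4$. So are truthful reports in a low state of $A$. A mechanism can tell the two apart only by making agents in $A$ lie.

\subsection*{Lower Bound on the Dishonesty Limit}

\begin{definition}
Let $d(\mathcal M,E,\sigma)$ be the expected number of lies under mechanism $\mathcal M$ in environment $E$ and equilibrium $\sigma$. The \emph{dishonesty limit} of a set $\K$ of environments is
\[
DL(\K)=\inf_{\mathcal M}\ \sup_{E\in\K}\ \inf_\sigma\ d(\mathcal M,E,\sigma).
\]
\end{definition}

The definition in \cite{RF18} does not display $E$. It cannot be fixed before $\mathcal M$, since some mechanism would then guess a BNIC function at once.

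\begin{lemma}\label{lower}
For every mechanism and any equilibria in $A$ and $B$, the expected numbers of lies satisfy
\[
\max(d_A,d_B)\ge\frac{\log_2T}{400k}.
\]
\end{lemma}
\begin{proof}
Let $Q_A$ and $Q_B$ be the laws of the history in $A$ and $B$, given that the state is low. Call a period of a history \emph{honest} if the equilibrium of $A$ prescribes truthful reporting to the whole group. Let $N$ count the other periods, and put $L=\E_{Q_A}N$.

In an honest period the posted function is BNIC in $A$. By Lemma~\ref{pair}, the reports of that period have the same conditional law under $Q_A$ and $Q_B$. In any other period, noise gives each vector of reports conditional probability at least $4^{-k}$ under $Q_B$. Hence, for each outcome of the mechanism's coin flips, every history $h$ satisfies
\[
Q_B(h)\ge4^{-kN(h)}Q_A(h).
\]

Low states have probability $1/25$. In such a state, a period of $A$ that is not honest has at least $1/4$ lies in expectation, because strict equilibria are pure and so some agent misreports some signal. An honest period of $B$ has $k/8\ge1/4$ lies in expectation, because the agents pool on $0$. Therefore $100\,d_A\ge L$ and
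\[
100\,d_B\ge\E_{Q_B}[T-N]\ge\E_{Q_A}\big[(T-N)4^{-kN}\big]\ge(T-L)4^{-kL}.
\]
The last step is Jensen's inequality, as $(T-x)4^{-kx}$ is convex on $[0,T]$. If $L\ge(\log_2T)/(4k)$, we are done. Otherwise $100\,d_B\ge\sqrt T/2\ge(\log_2T)/(4k)$.
\end{proof}

\subsection*{An Explicit Informative Distribution}

The choice of $P$ below, and the use of Cauchy--Schwarz, are due to Kamble et al.\ \cite[Section~3]{Kamble}. Norms and inner products are those of $L^2(p)$.

\begin{lemma}\label{informative}
Let $P^*(y)$ be proportional to $\|q_y\|$. Then $\tau_{P,e}$ is BNIC for all $(P,e)$ near $(P^*,\epsilon)$. Hence every environment lies in $\K_g$ for all large $g$.
\end{lemma}
\begin{proof}
We have $\Pr(y|x)=\langle q_x,q_y\rangle/\Pr(x)$. By \eqref{payoff}, under $\tau_{P^*,\epsilon}$ an agent with signal $x$ and a truthful peer chooses $y$ to maximize $\langle q_x,q_y\rangle/\|q_y\|$. By Cauchy--Schwarz, $y=x$ is optimal. A tie would make $q_y$ proportional to $q_x$, contradicting stochastic relevance. These finitely many strict inequalities persist near $(P^*,\epsilon)$.
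\end{proof}

\subsection*{Pooling Equilibria}

The next lemma extends \cite[Proposition~2]{RF18} to any offset.

\begin{lemma}\label{pool}
If $a$ minimizes $P$, then pooling on $a$ is a strict equilibrium of $\tau_{P,e}$.
\end{lemma}
\begin{proof}
In \eqref{payoff}, report $a$ has $r=1$ and every other report has $r=0$. So $a$ has the strictly largest numerator, which is at least $(1-\epsilon)(1-1/m)>0$, and it has the smallest denominator.
\end{proof}

\subsection*{Main Results}

Call an equilibrium \emph{regular} if play depends only on the posted function, agents are truthful when it is BNIC, and otherwise they apply a common non-surjective map $\rho$ to their signals. These are the equilibria considered in \cite{RF18}.

\begin{theorem}\label{adapts}
If the menu $R$ contains a BNIC function, as every sufficiently fine menu does, then AdaPTS has a regular equilibrium. In every regular equilibrium and every state $\omega$, the expected number of lies is at most
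\[
k|R|\Big(2+\frac{8\ln T}{\Delta^2}\Big)=O(\log n),\qquad\text{where }\Delta=2(1-\epsilon)^2\min_xq_x(\omega)^2 .
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{informative} and~\ref{pool} give the first sentence. Fix $\omega$, and let $\mu$ be the mean feedback under truthful reporting. Two agents who are not both rational disagree with probability $1-1/m$ under any strategy. Between rational agents, $\rho$ creates no disagreement, and it merges some two signals $x\ne y$. So it lowers the mean feedback by at least $2(1-\epsilon)^2q_x(\omega)q_y(\omega)\ge\Delta$.

The rest is the analysis of UCB1 \cite{ACF}. Fix a BNIC function $\tau^*$ and a non-BNIC function $\tau$ in $R$, and draw their i.i.d.\ feedback sequences in advance. After $t$ periods, apply Hoeffding's inequality to each of the at most $t$ possible sample sizes. Outside an event of probability $2t^{-3}$, the index of $\tau^*$ is at least $\mu$, and the index of $\tau$ after $s$ uses is at most $\mu-\Delta+2\sqrt{2\ln t/s}$. Then $\tau$ can be posted only if $s\le8\ln T/\Delta^2$. So its expected number of uses is at most $1+8\ln T/\Delta^2+\sum_{t\ge2}2t^{-3}$. The sum is below $1$, and each use costs at most $k$ lies.
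\end{proof}

As in the bandit argument of \cite{RF18}, the constant depends on the distribution from which the signals are drawn. The bound can be averaged over $\omega$ when $\E\Delta^{-2}<\infty$. The main theorem needs neither this condition nor Theorem~\ref{adapts}. All agents know which functions are BNIC, so the mechanism can poll them through their ordinary reports. Asking agents for what they commonly know is a standard device of implementation theory \cite{Maskin}.

\begin{theorem}\label{main}
For every sufficiently large $g$, the set $\K_g$ is a limited knowledge and
\[
DL(\K_g)=\Theta(\log n).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{informative}, $\K_g$ contains $A$ and $B$ for large $g$. Lemma~\ref{pair} shows that it is limited, and Lemma~\ref{lower} gives the lower bound.

For the upper bound, assign $s=\lceil2g^2\ln T\rceil$ periods to each $\tau\in R_g$ in turn, and post $\tau_{U,0}$ in all of them. In any remaining periods, post the function whose periods drew the most reports of $1$.

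In the periods assigned to $\tau$, let the agents pool on $1$ if $\tau$ is BNIC and on $0$ if it is not. Afterwards let them be truthful if the winner is BNIC, and otherwise pool on a minimizer of its $P$. By Lemma~\ref{pool} this is an equilibrium.

Compare a fixed BNIC function with a non-BNIC one, period by period. The differences between their fractions of $1$'s are independent, lie in $[-1,1]$, and have mean $1-\epsilon\ge1/g$. So the non-BNIC function wins with probability at most $\exp(-s/(2g^2))\le1/T$. The expected number of lies is therefore at most $k|R_g|(s+1)$. This is $O(\log n)$ uniformly on $\K_g$, because $R_g$ is empty unless $m\le g$.
\end{proof}

\section*{Additional Considerations}

\textbf{Fixing the Number of Signals.} The worst case in Theorem~\ref{main} is witnessed by binary environments. For larger $m$ the same idea makes pooling on $0$ an equilibrium, but no longer forces it.

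\begin{proposition}\label{alphabet}
Suppose that agents pool on $0$ whenever this is a strict equilibrium and truthful reporting is not. For every $m\ge2$ there are two environments $A,B$ with $m$ signals such that every mechanism has $\max(d_A,d_B)=\Omega(\log n)$.
\end{proposition}

AdaPTS has a regular equilibrium that obeys this convention, and $\Delta$ is bounded away from $0$ in both environments. So Theorem~\ref{adapts} matches the bound for each $m$.

\textbf{Knowing the Noise Rate.} Our two environments differ in their noise rates. The next result shows why.

\begin{proposition}\label{constant}
Fix $m$, $\epsilon$ and a finite set $S$ of fully mixed distributions. Let $\K$ consist of the environments with these $m$ and $\epsilon$ in which $\tau_{P,\epsilon}$ is BNIC for some $P\in S$. Then $DL(\K)=O(1)$, although $\K$ is a limited knowledge when $S$ is sufficiently fine.
\end{proposition}

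The mechanism in the proof uses $\epsilon$ only as the offset $e$. A concealed unbiased estimate, as in the original AdaPTS, serves equally well. Thus Theorem~3 of \cite{RF18} is false if it is read as a claim about every limited knowledge, or if such concealed estimates are admitted.

\section*{Conclusion}

The logarithmic dishonesty limit arises because honest reports in an unlikely state can look exactly like noisy pooling, and separating the two costs lies. Uncertainty about beliefs alone does not force it. We leave open the order of the limit in the best equilibrium when the noise rate is unknown and the number of signals is fixed at three or more.

\section*{Attachment: Proofs of the Additional Results}

Both proofs use the following construction.

\begin{lemma}\label{posterior}
For any $\epsilon$, any signal $x$ and any fully mixed $\nu$, some environment with noise rate $\epsilon$ has $\Pr(\cdot|x)=\nu$.
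\end{lemma}
\begin{proof}
Put $h_y=\eta\nu_y(y-\sum_zz\nu_z)$ for a small $\eta>0$. Let the signal distribution be $\nu\pm h$, with prior probabilities proportional to $1/(\nu_x\pm h_x)$. After signal $y$, the odds of $\nu+h$ are strictly increasing in $y$, which gives stochastic relevance. They equal $1$ at $y=x$.
\end{proof}

\subsection*{Proof of Proposition \ref{alphabet}}

\begin{proof}
Let $\delta_0$ be the point mass at $0$, and put $v=(\delta_0+U)/2$. Choose a fully mixed $w$ whose entries $w_1,\dots,w_{m-1}$ are distinct and exceed $1/(2m)$. Write $v^s=v+s(w-v)$.

In $A$, let $\epsilon=0$ and let the signal distribution be $v$ or $w$ with equal probability. Signal $x$ gives the posterior $v^{s_x}$, where $s_x=w_x/(v_x+w_x)$. These numbers are distinct, and $s_0<1/2<s_y$ for $y\ne0$. The distribution $\nu=\delta_0+2s_0(w-v)$ is fully mixed. Take $B$ from Lemma~\ref{posterior}, with $\epsilon=1/2$ and $\Pr(\cdot|1)=\nu$.

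Let $\tau$ be BNIC in $A$. Against a peer whose report has law $v^s$, the gain from reporting $y\ne0$ rather than $0$ is affine in $s$, negative at $s_0$ and positive at $s_y$. So $0$ is the unique best reply for $0\le s\le s_0$. In $B$, an agent with signal $1$ and a truthful peer faces $(\nu+U)/2=v^{s_0}$, so $\tau$ is not BNIC. An agent whose peer pools on $0$ faces $v^0=v$, so this pooling is a strict equilibrium. By the convention it is played, and the reports in $B$ are independent with law $v$.

Now follow the proof of Lemma~\ref{lower}, conditioning on the signal distribution $v$ in $A$ and on either signal distribution in $B$. Every report in $B$ has probability at least $1/(2m)$. We obtain $d_A\ge cL$ and $d_B\ge c(T-L)(2m)^{-kL}$, with $c>0$ depending only on $A$ and $B$. Either $L\ge\ln T/(2k\ln(2m))$, or $d_B\ge c\sqrt T/2$.
\end{proof}

\subsection*{Proof of Proposition \ref{constant}}

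We arrange feedback whose mean under truthful reporting is known, and apply a test of power one \cite{RS}. That a known optimal mean permits bounded regret is due to Lai and Robbins \cite{LR84}; see also \cite{BPR}.

\begin{proof}
Apply Lemma~\ref{posterior} with the same $\nu$ to $x=0$ and to $x=1$. A function that is BNIC in both environments would make each of $0$ and $1$ the unique best reply to the same belief. By Lemma~\ref{informative}, both environments lie in $\K$ when $S$ is fine enough, so $\K$ is then limited.

The mechanism cycles through $S$, giving each $P$ a trial. In each period of the trial it draws a uniform signal $b$, posts $\tau_{P,\epsilon}+b$, and records a \emph{hit} if the first agent of the group reports $b$. The trial ends after its $s$th period if it has at least $s/m+\sqrt{s\ln(2s)}$ hits.

Let the agents be truthful if $\tau_{P,\epsilon}$ is BNIC, and otherwise pool on $b$. Pooling is a strict equilibrium, because by \eqref{payoff} report $b$ earns $b+(1-\epsilon)/P(b)$ and every other report earns $b$.

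In a truthful trial, hits are independent with probability $1/m$. By Hoeffding's inequality, the probability that the trial ever ends is at most $\sum_{s\ge1}(2s)^{-2}<1/2$. In a pooling trial, hits are independent with probability $1-\epsilon+\epsilon/m>1/m$. The probability that it outlasts $s$ periods therefore decays exponentially, and its expected length is at most some $C=C(m,\epsilon)$.

Both bounds hold conditionally on the past, and every cycle contains a truthful trial. So at most two cycles are started in expectation, and the expected number of lies is at most $2k|S|C$.
\end{proof}

\end{document}
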